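# Lower Bounds for Transitive-Closure Labels in Graphs of Small Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feder represents the transitive closure of an $n$-vertex graph covered by $w$ paths with $w$ indices per vertex. We prove two unconditional lower bounds for representations that decide reachability from the labels of the two vertices. The first applies to labels made of keys that may only be compared, plus a tag of $\frac13\log n$ bits. For every fixed $w\ge2$ and $\delta>0$, there are arbitrarily large graphs that need $w-1-\delta$ keys per vertex on average, however the comparisons are combined. Hence the maximum Boolean dimension and the maximum local dimension of a poset of width at most $w$ are each $w-1$ or $w$. The second bound applies to arbitrary labels. They need $(1-o(1))(w-1)\log(n/w)/\log\log(n/w)$ bits as $n/w\to\infty$, while $O(w\log(n/w))$ bits suffice. Both bounds carry over to labels for partial solutions of 2-satisfiability, and of stable marriage when two people may share several contracts.

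**Key Words.** Transitive closure, Width, Labeling schemes, Boolean dimension, 2-Satisfiability.

## 1. Introduction

Suppose that the vertices of a directed graph are covered by $w$ paths. Feder [12, Lemma 2.2] computes its transitive closure by recording, for each vertex $v$ and each path, the index of the last vertex on the path that reaches $v$. Whether $u$ reaches $v$ can then be read from the records of $u$ and $v$. This table underlies his procedures for recognizing partial solutions of 2-satisfiability and stable-matching instances [12, Theorems 6.2 and 9.1]. It is also known as a chain-cover index [15] and, in distributed computing, as a system of vector clocks. This paper asks whether the records can be made smaller.

We first count indices. Charron-Bost [7] showed that $w$ are needed if reachability must coincide with coordinatewise domination. This is a bound on the dimension of a poset, and it depends on the domination rule: the standard examples of dimension $w$ have Boolean dimension at most 4 and local dimension at most 3 (see [2]). We allow any rule for combining comparisons, even one tailored to the graph. We also allow each vertex a tag with $n^{1/3}$ possible values. For every $w\ge2$ and $\delta>0$ we construct graphs, with $n$ very large in terms of $w$ and $\delta$, that still need $(w-1-\delta)n$ keys in all. Since $(w-1+1/w)n$ keys suffice for acyclic graphs, about one of Feder's $w$ indices can be saved in this model, and no more.

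The model includes Boolean realizers [17], whose connection with labeling is explained in [13], and local realizers. Barrera-Cruz *et al.* [2] asked how large the Boolean dimension and the local dimension can be in terms of the width. Both are at most $w$ by Dilworth's theorem [8]. The best earlier lower bounds that we know come from counting and have order $w/\log w$ (see [16] and Section 5). We raise both to $w-1$.

The proof uses graphs built from increasing matchings in which every set of at most $n^{1-\varepsilon}$ vertices spans barely more edges than a tree. They are related to the monotone expanders of Dvir and Shpilka [9], Dvir and Wigderson [10], and Bourgain and Yehudayoff [6]. Those results handle sets of linear size, but to our knowledge do not give this sharp edge count. We borrow the idea of iterating random lifts from Bilu and Linial [3]. Shifts are used as monotone maps in [9], and lifts by cyclic shifts are analyzed one frequency at a time in [1].

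We then count bits, with no restriction on the decoding. Without a bound on the width, the optimal label length is $n/4+o(n)$, as counting suggests [4]. For width $w$, counting gives $\Omega(w+\log n)$ and can give no more, because the whole poset fits in $O(wn+n\log n)$ bits [11]. Feder's records have $O(w\log(n/w))$ bits for $n\ge2w$. We show that, as $n/w\to\infty$, this is optimal within a factor $O(\log\log(n/w))$, even for randomized labels with bounded error. For instance, when $n=w^2$ the lower bound rises from $\Omega(w)$ to $\Omega(w\log w/\log\log w)$. The new bound improves on $\log n$ only when $w$ is at least of order $\log\log n$. Its proof is an entropy recursion in the spirit of the bound of Gavoille *et al.* [14] for distance labels in trees. Bonnet *et al.* [5] exceed the counting bound for other graph classes by a different method.

All our bounds concern the size of labels. They do not apply to a central data structure, and they do not bound preprocessing time.

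Section 2 defines the two models and the graphs used against them. Sections 3 and 4 construct the graphs whose small sets are sparse. Sections 5 and 6 prove the two lower bounds, and Section 7 transfers them to 2-satisfiability and stable matching. Section 8 lists what remains open.

## 2. Labels, Width, and Ordered Lifts

As in [12], a directed graph has *explicit width* $w$ if it is given with $w$ disjoint directed paths that cover its vertices. Every vertex reaches itself. For a path $P$ of the cover, $\varphi_P(v)$ is the index on $P$ of the last vertex that reaches $v$, or 0 if there is none. Logarithms are to base 2.

A *labeling scheme of length* $\lambda$ for a class of graphs gives each vertex of each graph a string of $\lambda$ bits. One decoder, fixed for the class, must decide from the strings of $u$ and $v$ whether $u$ reaches $v$. In a scheme *with error* $\eta$, the encoder and the decoder share a random string, and each query on each graph is answered wrongly with probability at most $\eta$.

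A *key* is a pair of integers $(p,j)$, its *name* and its *index*. Comparing $(p,j)$ with $(p',j')$ reveals the sign of $p-p'$ and, if $p=p'$, the sign of $j-j'$. A *comparison labeling* of a graph gives each vertex a *tag* and a finite sequence of keys. For distinct $u$ and $v$, whether $u$ reaches $v$ must be determined by their tags, the lengths of their sequences, and the outcomes of all comparisons among their keys. The rule may depend on the graph. We must therefore limit the number of distinct tags, since otherwise a tag could identify its vertex.

Feder's table is a comparison labeling with the keys $(P,\varphi_P(v))$. It can be shortened slightly.

**LEMMA 2.1.** *An acyclic graph with $n$ vertices and explicit width $w$ has a comparison labeling with $w$ distinct tags and at most $(w-1+1/w)n$ keys.*

**PROOF.** Tag each vertex with its path, and let $P$ be the shortest path of the cover. Number the vertices from 1 to $n$ by increasing $\varphi_P$, breaking ties topologically. The numbering is topological, and a vertex of $P$ reaches exactly the vertices whose number is at least its own.

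Let $v$ store its own number. For each path $Q\ne P$ that does not contain $v$, let it also store the number of the last vertex of $Q$ that reaches it, or 0. A query $(u,v)$ is answered by comparing the number of $u$ with one number stored at $v$. The vertices of $P$, at most $n/w$ of them, have $w$ keys, and the others have $w-1$. □

Let $H$ be an orientation of a simple graph with at least one edge. An *ordered lift* of $H$ with *fiber size* $\ell$ is a directed graph $N$ on $V(H)\times\{0,\dots,\ell-1\}$ with two properties:

1. Every edge $((h,x),(h',y))$ lies over an edge $(h,h')$ of $H$.
2. The edges over any one edge of $H$ can be listed so that both $x$ and $y$ strictly increase.

The *fiber* of $h$ is the set of vertices $(h,x)$, ordered by $x$. The *density* of $N$ is $|E(N)|/(\ell|E(H)|)$. Degrees, cycles, and connectivity in a lift refer to the underlying undirected graph.

We build lifts by *refinement*. Choose a *base* $B$ and an integer *shift* $s_e$, with $|s_e|<B$, for each edge of $N$. Replace each vertex $u$ by the vertices $(u,t)$ with $0\le t<B$. Replace each edge $e=(u,v)$ by the $B-|s_e|$ edges
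$$((u,t),(v,t+s_e)),\qquad 0\le t<B,\quad 0\le t+s_e<B.$$
With the fibers ordered lexicographically, the result is an ordered lift of $H$ with fiber size $\ell B$. After repeated refinements we speak of *ancestors* and *descendants* of vertices and edges.

Distinct edges at a new vertex have distinct parents, so refinement does not increase the maximum degree. For the same reason, a new cycle projects to a closed walk that never immediately retraces an edge, and the edges of such a walk contain a cycle. Thus refinement does not decrease the girth. A standard covering argument increases it.

**LEMMA 2.2.** *For every $H$, every positive integer $g$, and every $\gamma>0$, some ordered lift of $H$ has density at least $1-\gamma$ and no cycle of length at most $g$.*

**PROOF.** Start from $H$ and refine $g$ times. Each time give the $i$th edge the shift $(g+1)^i$, and take the base so large that the density falls by at most $\gamma/g$.

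Consider a cycle of length $j\le g$ after one refinement. Its projection crosses the $i$th edge a net number $c_i$ of times, where $|c_i|\le g$ and $\sum_i c_i(g+1)^i=0$. Hence all $c_i$ vanish, and each edge of the projection is used at least twice. The previous graph therefore had a cycle of length at most $j/2$. After $g$ refinements no such cycle can remain. □

We now pass from lifts to graphs of width $w$. For $w,T\ge2$, let $H_{w,T}$ have the vertices $(i,\tau)$ with $1\le i\le w$ and $1\le\tau\le T$, and an edge from $(i,\tau)$ to $(j,\tau+1)$ whenever $i\ne j$ and $\tau<T$. We call $\tau$ the *layer*. Note that
$$\frac{|E(H_{w,T})|}{|V(H_{w,T})|}=(w-1)\Bigl(1-\frac1T\Bigr).\tag{1}$$

Given an ordered lift $N$ of $H_{w,T}$, form $G(N)$ by adding $w$ paths. The path $P_i$ runs through the fibers of $(i,1),\dots,(i,T)$ in turn, each in increasing order. The graph $G(N)$ is acyclic and has explicit width $w$. A pair $(a,b)$ of vertices is *crossing* if $a$ and $b$ lie over the tail and the head of an edge of $H_{w,T}$. Our lower bounds use only queries on crossing pairs.

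**LEMMA 2.3.** *For a crossing pair $(a,b)$, the vertex $a$ reaches $b$ in $G(N)$ if and only if $N$ has an edge $(a',b')$ between the same two fibers with $a\le a'$ and $b'\le b$.*

**PROOF.** Every edge either advances within a fiber or raises the layer by one. A path from $a$ to $b$ uses exactly one edge of the second kind. That edge joins the fiber of $a$ to the fiber of $b$. These lie on different paths $P_i$, so the edge belongs to $N$. The converse is immediate. □

## 3. Choosing the Shifts

This section chooses the shifts for a single refinement. The aim is that, outside a small set of frequencies, no dense subgraph admits phases that are consistent with its shifts.

Fix $\gamma\in(0,1)$, an integer $c\ge3$, and a degree bound $\Delta$. Put $g=\lceil3(c+5)/\gamma\rceil$. Let $r$ be an integer that is sufficiently large in terms of these constants, and put $K=r^c$. Write $\|x\|$ for the distance from $x$ to the nearest integer. The excluded frequencies are
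$$\Theta=\{\theta\in\mathbb R/\mathbb Z:\ \|q\theta\|<2r/K\text{ for some }q\in\{1,\dots,r\}\}.$$
The measure of $\Theta$ is at most $4r^2/K$.

**LEMMA 3.1.** *Suppose that $\|q\theta\|\ge r/K$ for $q=1,\dots,r$. If $s$ is uniform in $\{0,\dots,K-1\}$, then $\theta s$ lies in a given arc of $\mathbb R/\mathbb Z$ of length $6/r$ with probability at most $21/r$.*

**PROOF.** By Dirichlet's approximation theorem, some $q\in\{1,\dots,r\}$ has $\beta=\|q\theta\|\le1/r$. Split the values of $s$ into residue classes modulo $q$. A class has $\nu\ge K/r$ members, so $\nu\beta\ge1$.

Along the class, $\theta s$ moves around the circle in equal steps of length $\beta$. Unrolled onto the real line, these points lie in an interval of length $\nu\beta$. The interval meets at most $\nu\beta+2\le3\nu\beta$ translates of the arc. Each translate contains at most $6/(r\beta)+1\le7/(r\beta)$ of the points. Thus at most $21\nu/r$ members of the class land in the arc. □

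**LEMMA 3.2.** *Let $N$ have maximum degree at most $\Delta$ and no cycle of length at most $g$. One can delete at most a fraction $r^{-4}$ of its edges, and give the others shifts in $\{0,\dots,K-1\}$, so that the following holds. For every $\theta\notin\Theta$, every vertex set $U$, and all phases $x_u\in\mathbb R/\mathbb Z$, at most $(1+\gamma)|U|$ of the remaining edges $e=(u,v)$ inside $U$ satisfy*
$$\|x_u+\theta s_e-x_v\|\le1/r.\tag{2}$$

**PROOF.** Choose all shifts independently and uniformly. Call a connected subgraph $J$ *bad* if $|E(J)|>(1+\gamma)|V(J)|$ and all its edges satisfy (2) for some $\theta\notin\Theta$ and some phases. We bound the probability that a given vertex lies in a bad subgraph.

Given such a $\theta$ and such phases, round $\theta$ to the nearest multiple $\theta'$ of $1/(rK)$, and each phase to the nearest multiple of $1/r$. Then $\theta'$ satisfies the hypothesis of Lemma 3.1, and (2) holds with $3/r$ in place of $1/r$.

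Fix a subgraph $J$ with $j$ edges and fewer than $j/(1+\gamma)$ vertices. There are at most $rK\cdot r^{j/(1+\gamma)}$ choices for the rounded values. Each succeeds on all $j$ edges with probability at most $(21/r)^j$.

At most $\Delta^{2j}$ connected subgraphs with $j$ edges contain the given vertex, since each is traced by a closed walk of length $2j$ from it. A bad subgraph contains a cycle, so $j>g$. For large $r$, the probability in question is therefore at most
$$rK\sum_{j>g}\bigl(21\Delta^2r^{-\gamma/2}\bigr)^j\le r^{c+1}r^{-\gamma g/3}\le r^{-4}.$$

Hence for some choice of shifts at most a fraction $r^{-4}$ of the edges lie in bad subgraphs. Delete these edges. If more than $(1+\gamma)|U|$ remaining edges inside $U$ satisfied (2), some component of the graph that they form would be bad, which is impossible. □

## 4. Lifts in Which Small Sets Are Sparse

We now apply Lemma 3.2 at many successive levels. A dense vertex set will be forced to spread out at almost every level, and so to be large.

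Fix $H$ and $\gamma,\varepsilon\in(0,1)$. Let $\Delta$ be the maximum degree of $H$, put $c=\lceil6/\varepsilon\rceil$, and define $g$ as in Section 3. Lemma 2.2 gives a lift $N_0$ with density at least $1-\gamma$ and no cycle of length at most $g$. Let $\ell_0$ be its fiber size. Only now choose a large $r$, and put
$$K=r^c,\qquad B=r^{c+4},\qquad L=r^3.$$

For $k=0,\dots,L-1$, apply Lemma 3.2 to $N_k$, and let $E_k$ be the set of remaining edges. Refine the graph with these edges, using base $B$, to obtain $N_{k+1}$. The conditions on degree and girth persist. The deletion and the refinement each multiply the density by at least $1-r^{-4}$. Thus $N_L$ has density at least $1-\gamma-2/r\ge1-2\gamma$. Its fiber size is $\ell=\ell_0B^L$.

Suppose that a vertex set $S$ of $N_L$ spans more than $(1+3\gamma)|S|$ edges. We prove that $|S|>\ell^{1-\varepsilon}$. Passing to a subset, we may assume that $S$ spans $\rho|S|$ edges, where $\rho>1+3\gamma$, and that every $S'\subseteq S$ spans at most $\rho|S'|$ edges.

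For a vertex $u$ of $N_k$, let $\mu(u)$ count its descendants in $S$. For $e=(u,v)\in E_k$, let $\mu(e)$ count its descendants with both ends in $S$. These descendants form a matching, so
$$\mu(e)\le\min(\mu(u),\mu(v)).\tag{3}$$
In what follows we omit the vertices with $\mu(u)=0$ and the edges at them. For $u$ in $N_k$ with $k<L$, define a unit vector on $\mathbb Z$ by
$$f_u(t)=\sqrt{\mu(u,t)/\mu(u)}\qquad(0\le t<B),$$
with $f_u(t)=0$ elsewhere. Thus $f_u^2$ describes how $S$ is distributed among the children of $u$.

*Adjacent vectors nearly agree.* For $e=(u,v)\in E_k$, put
$$D_e=\sum_t\bigl(f_u(t)-f_v(t+s_e)\bigr)^2=2-2\sum_tf_u(t)f_v(t+s_e).$$
Let $\Psi_k$ be the sum of $\sqrt{\mu(u)\mu(v)}$ over all edges $(u,v)$ of $N_k$. The definition of refinement gives
$$\sum_{e=(u,v)\in E_k}\sqrt{\mu(u)\mu(v)}\,D_e\le2(\Psi_k-\Psi_{k+1}).$$
We have $\Psi_0\le\Delta|S|/2$ and $\Psi_L\ge0$. Summing over $k$ and using (3), we get
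$$\sum_{k<L}\ \sum_{e\in E_k}\mu(e)D_e\le\Delta|S|.\tag{4}$$

*Most Fourier mass lies in $\Theta$.* Define
$$\hat f_u(\theta)=\sum_tf_u(t)\exp(2\pi i\theta t),\qquad \alpha_u=\int_{\theta\notin\Theta}|\hat f_u(\theta)|^2\,d\theta,\qquad A_k=\sum_{u\in V(N_k)}\mu(u)\alpha_u.$$
We estimate the quantity
$$Y_k=\sum_{e=(u,v)\in E_k}\mu(e)\max(\alpha_u,\alpha_v)$$
from both sides.

For any $X\subseteq S$, at least $\rho|X|$ of the edges spanned by $S$ have an end in $X$, because $S\setminus X$ spans at most $\rho|S\setminus X|$. Take for $X$ the set of vertices of $S$ whose ancestor $u$ in $N_k$ has $\alpha_u>\xi$, and integrate over $\xi\ge0$. This gives
$$Y_k\ge\rho A_k\ge(1+3\gamma)A_k.\tag{5}$$

For the upper bound, fix $\theta\notin\Theta$. For $e=(u,v)\in E_k$, write
$$y_e=\exp(2\pi i\theta s_e)\hat f_u(\theta),\qquad z_e=\hat f_v(\theta).$$
Call $e$ *aligned* if $|y_e-z_e|<\max(|y_e|,|z_e|)/r$. For an aligned edge, both numbers are nonzero, the smaller modulus is at least $1-1/r$ times the larger, and the angle between them is at most $\arcsin(1/r)$. In particular, aligned edges satisfy (2) with the phases $x_u=\arg\hat f_u(\theta)/(2\pi)$.

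Put $W_u=\mu(u)|\hat f_u(\theta)|^2$. Apply Lemma 3.2 to $U=\{u:W_u>\xi\}$ and integrate over $\xi\ge0$. Together with (3), this yields
$$\sum_{e\text{ aligned}}\mu(e)\min(|y_e|,|z_e|)^2\le\sum_{(u,v)\text{ aligned}}\min(W_u,W_v)\le(1+\gamma)\sum_uW_u.$$
An edge that is not aligned has $\max(|y_e|,|z_e|)^2\le r^2|y_e-z_e|^2$. Since $(1+\gamma)(1-1/r)^{-2}\le1+2\gamma$ for large $r$, we obtain
$$\sum_{e\in E_k}\mu(e)\max(|y_e|,|z_e|)^2\le(1+2\gamma)\sum_uW_u+r^2\sum_{e\in E_k}\mu(e)|y_e-z_e|^2.$$

Integrate this over $\theta\notin\Theta$. The integral of the left side is at least $Y_k$. By Parseval's identity, the integral of $|y_e-z_e|^2$ over the whole circle is $D_e$. Hence
$$Y_k\le(1+2\gamma)A_k+r^2\sum_{e\in E_k}\mu(e)D_e.\tag{6}$$
Combining (4), (5), and (6) gives
$$\sum_{k<L}A_k\le r^2\Delta|S|/\gamma.\tag{7}$$

*Fourier mass in $\Theta$ forces entropy.* Write $f_u=f'+f''$, where the transform of $f'$ is the restriction of $\hat f_u$ to $\Theta$. By the Cauchy–Schwarz inequality and the bound on the measure of $\Theta$, we have $|f'(t)|\le2r/\sqrt K$ for all $t$. Also $\sum_t|f''(t)|^2=\alpha_u$.

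If $f_u(t)>4r/\sqrt K$, then $|f''(t)|\ge f_u(t)/2$. Such values of $t$ therefore have total probability at most $4\alpha_u$ under $f_u^2$. Every other value has probability at most $16r^2/K$. So the entropy of $f_u^2$ is at least $(1-4\alpha_u)\log(r^{c-2}/16)$.

Choose a vertex of $S$ uniformly, and reveal its ancestors level by level. Given the ancestor $u$ in $N_k$, the next ancestor has distribution $f_u^2$. The chain rule for entropy and (7) give
$$\log|S|\ge\bigl(r^3-4r^2\Delta/\gamma\bigr)\log(r^{c-2}/16).$$
On the other hand, $\log\ell=\log\ell_0+r^3(c+4)\log r$. As $r\to\infty$, the ratio of these two expressions tends to $(c-2)/(c+4)>1-\varepsilon$. Thus $|S|>\ell^{1-\varepsilon}$ once $r$ is large, and the threshold for $r$ does not depend on $S$. We have proved:

**THEOREM 4.1.** *For every $H$ and all $\gamma,\varepsilon\in(0,1)$, there are ordered lifts of $H$, with arbitrarily large fiber size $\ell$ and density at least $1-2\gamma$, in which every set $S$ of at most $\ell^{1-\varepsilon}$ vertices spans at most $(1+3\gamma)|S|$ edges.*

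## 5. Labels when Keys Are Only Compared

We show that the two ends of almost every edge of the lift must hold keys that are close in sorted order. By Theorem 4.1, one key can account for little more than one such edge.

Fix $w\ge2$, a large $T$, and a small $\gamma>0$. Put $d=\lceil2w^2/\gamma\rceil$ and $\varepsilon=1/(12d)$. Let $N$ be a lift of $H_{w,T}$ given by Theorem 4.1, with $n=wT\ell$ vertices. In this section, asymptotic notation refers to $\ell\to\infty$ with the other parameters fixed.

Consider a comparison labeling of $G(N)$ with at most $n^{1/3}$ distinct tags and $M$ keys in all. We may assume that $M\le wn$. Call a vertex *light* if it has at most $d$ keys. At most $wn/d$ vertices are not light. Degrees in $N$ are below $2w$, so these vertices meet at most $\gamma n$ edges of $N$.

**LEMMA 5.1.** *For every positive integer $z$, the $M$ occurrences of keys can be divided into at most $5M/z+1$ pieces of size at most $z$, so that the outcome of comparing keys from two different pieces depends only on the pieces.*

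**PROOF.** Sort the occurrences lexicographically, and cut the list after every $z$ entries. Whenever one of these cuts falls inside a maximal run of equal names, also cut at both ends of the run. Do the same for maximal runs of equal keys. Each original cut causes at most four new ones.

A new cut never falls inside a run of equal keys. It falls inside a run of equal names only if an original cut does too. So every run with a cut inside it is a union of pieces. Consequently, two different pieces that share a name contain no other name, and two that share a key contain no other key. These facts and the order of the two pieces determine the outcome. □

Apply the lemma with $z=\lfloor\ell^{1-\varepsilon}\rfloor$, which gives $O(\ell^\varepsilon)$ pieces. The *type* of a light vertex consists of its tag, the sequence of pieces containing its keys, and the outcomes of comparisons among its own keys. The number of types is $O(\ell^{1/3+\varepsilon d})=O(\ell^{5/12})$.

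Call an edge of $N$ *covered* if its ends have keys in a common piece. Suppose that $(a,b)$ and $(a',b')$ are uncovered edges with light ends, lying over the same edge of $H_{w,T}$, with $a<a'$. Suppose also that $a,a'$ have the same type and that $b,b'$ have the same type. By Lemma 5.1, the queries $(a,b')$ and $(a',b)$ produce the same tags, lengths, and outcomes, so they receive the same answer. But by Lemma 2.3, $a$ reaches $b'$ and $a'$ does not reach $b$. This is a contradiction.

Over each edge of $H_{w,T}$, then, each pair of types accounts for at most one uncovered edge with light ends. The total number of such edges is $O(\ell^{5/6})=o(n)$.

The keys in a piece of size $j$ belong to at most $j\le\ell^{1-\varepsilon}$ vertices, and these span at most $(1+3\gamma)j$ edges of $N$. Hence at most $(1+3\gamma)M$ edges are covered. Using (1), we conclude that
$$(1+3\gamma)M\ge(1-2\gamma)(w-1)(1-1/T)\,n-\gamma n-o(n).$$
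Taking $\gamma$ small, $T$ large, and then $\ell$ large proves the first lower bound.

**THEOREM 5.1.** *For every $w\ge2$ and $\delta>0$, there are arbitrarily large $n$ and acyclic $n$-vertex graphs of explicit width $w$ for which every comparison labeling with at most $n^{1/3}$ distinct tags has at least $(w-1-\delta)n$ keys. If $\delta<1$, some vertex therefore has at least $w-1$ keys.*

By Lemma 2.1, the coefficient $w-1$ cannot be replaced by anything larger than $w-1+1/w$.

The *Boolean dimension* of a poset is the least number of linear orders on its elements such that, for distinct $u$ and $v$, whether $u<v$ is a function of the set of orders in which $u$ precedes $v$. Counting gives a lower bound in terms of the width as follows. Stack all posets of height at most two on $w$ labeled points, one above another. If $b$ orders suffice for the resulting poset of width $w$, then $(w!)^b\ge2^{\lfloor w^2/4\rfloor}$, so $b=\Omega(w/\log w)$.

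A *local realizer* is a family of linear extensions of subposets in which every two elements occur together, and incomparable elements occur in both orders. The *local dimension* is the least $b$ such that some local realizer uses every element at most $b$ times.

In either setting, give an element the key $(p,j)$ when it is the $j$th element of the $p$th order. This is a comparison labeling with a single tag. Both parameters are at most the ordinary dimension, which is at most the width [8]. Applying Theorem 5.1 to the reachability order gives:

**THEOREM 5.2.** *For every $w\ge2$, some poset of width at most $w$ has both Boolean dimension and local dimension at least $w-1$. Thus the maximum of each parameter over posets of width at most $w$ is $w-1$ or $w$.*

## 6. Labels when Decoding Is Unrestricted

For arbitrary labels we use the same refinement with different shifts. The shifts of each level will be readable from each of many disjoint vertex sets. Every one of these sets must then store them, and the costs of the levels add up.

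Let $L\ge3$ and $B=L\lceil\log L\rceil$, and put $N_0=H=H_{w,B}$. For $k=0,\dots,L-1$, obtain $N_{k+1}$ by refining $N_k$ with base $B$ and independent uniform shifts in $\{-2,2\}$. Let $Z_k$ be the vector of these shifts. Whatever their values,
$$|E(N_k)|=|E(H)|(B-2)^k.$$

For each $k$, a vertex of $N_L$ can be written as $(u,t)$, where $u$ is a vertex of $N_k$ and $t$ is a string of $L-k$ digits. The vertices with a given string $t$ form a *slice of level* $k$. The slices of each level partition the vertices and do not depend on the shifts. Each slice of level $k+1$ is a union of $B$ slices of level $k$. For $k<L$, a slice is *interior* if the first digit of $t$ is neither 0 nor $B-1$. There are $(B-2)B^{L-k-1}$ interior slices of level $k$.

**LEMMA 6.1.** *Let $e=(u,v)$ be an edge of $N_k$, and let $t$ define an interior slice of level $k$. Then $(u,t)$ reaches $(v,t)$ in $G(N_L)$ if and only if $s_e=-2$.*

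**PROOF.** Let $j$ be the first digit of $t$. If $s_e=-2$, then $N_{k+1}$ has the edge $((u,j+1),(v,j-1))$. This edge has a descendant $(a',b')$ in $N_L$, and $(u,t)<a'$ and $b'<(v,t)$. So Lemma 2.3 gives a path.

Conversely, suppose that Lemma 2.3 supplies an edge $(a',b')$ with $(u,t)\le a'$ and $b'\le(v,t)$. Its ancestor $(u',v')$ in $N_k$ has $u\le u'$ and $v'\le v$. Since $N_k$ is an ordered lift, this ancestor is $e$. The next digit $j'$ of $a'$ then satisfies $j'\ge j$ and $j'+s_e\le j$, which forces $s_e=-2$. □

Apply a scheme of length $\lambda$ with error $\eta<1/2$ to the random graph $G(N_L)$. Let $R$ be the scheme's random string, which is independent of the shifts. Let $X_C$ be the tuple of labels on a slice $C$. Write $\operatorname{Ent}$ for entropy, $I$ for mutual information, and $h$ for the binary entropy function. Put
$$F_k=(R,Z_0,\dots,Z_{k-1}),\qquad \Phi_k=\sum_{C\text{ of level }k}\operatorname{Ent}(X_C\mid F_k).$$
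Then $\Phi_0\le\lambda|V(H)|B^L$ and $\Phi_L\ge0$. By subadditivity, $\Phi_{k+1}$ is at most the sum of $\operatorname{Ent}(X_C\mid F_{k+1})$ over the slices of level $k$. Therefore
$$\Phi_k-\Phi_{k+1}\ge\sum_{C\text{ of level }k}I(X_C;Z_k\mid F_k).\tag{8}$$

Let $C$ be an interior slice of level $k$, and fix $Z_0,\dots,Z_{k-1}$. This determines $N_k$, while $Z_k$ remains uniform and independent of $R$. By Lemma 6.1, the decoder recovers each coordinate of $Z_k$ from $X_C$ and $R$ with error probability at most $\eta$. By Fano's inequality, each coordinate has entropy at most $h(\eta)$ given $X_C$ and $R$. Hence
$$I(X_C;Z_k\mid F_k)\ge(1-h(\eta))\,|E(H)|(B-2)^k.$$

The other terms in (8) are nonnegative. Summing over the interior slices and then over $k$, we get
$$\lambda|V(H)|B^L\ge(1-h(\eta))\,|E(H)|\,B^L\sum_{k=1}^{L}(1-2/B)^k.$$
By (1), it follows that
$$\lambda\ge(1-h(\eta))(w-1)\Bigl(1-\frac1B\Bigl)\Bigl(1-\frac{2L}B\Bigr)L.$$

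The graph $G(N_L)$ has $wB^{L+1}$ vertices. Given $n$, take the largest $L$ for which this number is at most $n$, and append vertices to one path until there are exactly $n$. As $n/w\to\infty$, we have $L/B\to0$ and $L\log L=(1+o(1))\log(n/w)$. This gives the second lower bound.

**THEOREM 6.1.** *Let $w\ge2$ and $0\le\eta<1/2$. Every labeling scheme with error $\eta$ for acyclic $n$-vertex graphs of explicit width $w$ has length at least*
$$(1-o(1))\,(1-h(\eta))\,(w-1)\,\frac{\log(n/w)}{\log\log(n/w)},$$
*where the $o(1)$ term depends only on $n/w$ and tends to zero as $n/w\to\infty$.*

For comparison, write the numbers $\varphi_P(v)$ in a self-delimiting code. By concavity of the logarithm, this gives a scheme without error of length $O(w\log(n/w))$ whenever $n\ge2w$.

## 7. Applications to 2-Satisfiability and Stable Matching

Given a graph of explicit width $w$, take a variable $x_v$ for each vertex and a clause $x_u\to x_v$ for each edge. This 2-SAT instance is bipartite in the sense of [12]. Its implication graph consists of the given graph on the positive literals and a reversed copy on the negative ones.

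If $a$ reaches $b$, the assignment $(x_a,x_b)=(1,0)$ extends to no solution. Otherwise it extends to the solution whose true variables are those reachable from $a$. Labels that recognize partial solutions on two variables are therefore reachability labels.

**THEOREM 7.1.** *The bounds of Theorems 5.1 and 6.1, with the same hypotheses, hold for labels on the variables of an $n$-variable bipartite 2-SAT instance whose positive literals are covered by $w$ paths, when the labels of two variables must determine which assignments to them are partial solutions.*

For stable marriage we need the version with *contracts*, in which a man and a woman may be joined by several edges. Everyone strictly ranks his or her contracts and prefers any of them to being single. A contract *blocks* a matching if both its parties prefer it to what they hold. A matching is *stable* if no contract blocks it.

Given a graph $G(N)$ with $n$ vertices, take $w$ men and $w$ women. The contracts between man $i$ and woman $i$ are the vertices of $P_i$, in order, with one spare contract inserted after each fiber. The man prefers earlier contracts in this sequence, and the woman prefers later ones.

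For each edge $(a',b')$ of $N$ from $P_i$ to $P_j$, add a contract between woman $i$ and man $j$. She ranks it between $a'$ and its successor in her sequence. He ranks it between $b'$ and its predecessor in his. Added contracts in the same gap are ordered arbitrarily. The instance has at most $2wn$ contracts.

**LEMMA 7.1.** *The contracts of a crossing pair $(a,b)$ belong to a common stable matching if and only if $a$ does not reach $b$ in $G(N)$.*

**PROOF.** If $a$ reaches $b$, Lemma 2.3 gives an edge $(a',b')$ with $a\le a'$ and $b'\le b$. Its contract blocks every matching that contains $a$ and $b$.

Otherwise, let $a$ lie over $(i,\tau)$ and $b$ over $(j,\tau+1)$. Give couple $i$ the contract $a$, couple $j$ the contract $b$, and every other couple its spare contract after layer $\tau$. No contract within a couple blocks, since the partners rank these contracts in opposite orders.

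The contract of an edge $(a',b')$ blocks only if its woman holds $a'$ or an earlier contract, and its man holds $b'$ or a later one. As $b'$ is one layer above $a'$, these people must be woman $i$ and man $j$, and the edge must join the fibers of $a$ and $b$. Then $a\le a'$ and $b'\le b$, so $a$ reaches $b$, contrary to assumption. □

The proofs in Sections 5 and 6 used only crossing pairs, so they apply to these instances. Let $m$ bound the number of contracts. For the length bound, take $n=\lfloor m/(2w)\rfloor$. For the bound on keys, note that $(2wn)^{1/4}\le n^{1/3}$ when $n$ is large.

**THEOREM 7.2.** *Consider stable marriage with $w\ge2$ men, $w$ women, and parallel contracts allowed. Suppose that the labels of two contracts must determine whether some stable matching contains both. Schemes without error for instances with at most $m$ contracts need length*
$$(1-o(1))(w-1)\frac{\log(m/w^2)}{\log\log(m/w^2)}$$
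*as $m/w^2\to\infty$. For each $w$ there are also instances, with arbitrarily large numbers $m$ of contracts, in which every comparison labeling with at most $m^{1/4}$ distinct tags gives some contract at least $w-1$ keys.*

This theorem gives no bound for the classical problem, in which $m\le w^2$.

## 8. Conclusion and Open Problems

When keys are only compared and tags are short, the worst-case number of keys per vertex for fixed $w$ and large $n$ lies between $w-1$ and $w-1+1/w$. Feder's table is thus within one key per vertex of optimal. It remains to decide whether the maximum Boolean and local dimensions equal $w-1$ or $w$. Our examples are very large, and we do not know whether graphs of size polynomial in $w$ already need $\Omega(w)$ keys.

For arbitrary labels, a factor of $\log\log(n/w)$ separates the two bounds. It arises because each refinement loses a fraction $2/B$ of the possible edges, so the base must grow with the number of levels. We have not been able to remove this factor. In particular, for fixed $w$ our results do not exclude labels of length $(1+o(1))\log n$ that are decoded by means other than comparisons.

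Finally, Theorem 4.1 stops at sets of size $\ell^{1-\varepsilon}$. Extending it to all sets up to a small constant fraction of the vertices would give monotone graphs with nearly optimal edge expansion for such sets.
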